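\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nq}[1]{|\!|\!|#1|\!|\!|_q}
\allowdisplaybreaks

\begin{document}
\title{The Worst-Agent Rate of Gradient Tracking\\ for Distributed Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best known rates for stochastic gradient tracking (GT) control an error that is averaged over the $n$ agents. Applied to a single agent, they lose a factor $n$. We ask whether every agent actually converges at the rate of the network.

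We answer this for smooth convex problems and symmetric positive semidefinite weights with spectral gap $p$. With the usual stepsize, of order $p/L$, the answer is no: one agent can be slower by a power of $n$. After a polylogarithmic reduction of the maximal stepsize, every agent attains both stochastic terms of the network rate up to absolute constants, and only the $1/K$ term grows. For exact gradients we determine this term. Under the best constant stepsize its worst-case coefficient is
\[
\Theta\left(\frac1p\Big(\frac{\ln n}{\ln\ln n}\Big)^{3/2}+\frac{(\ln n)^2}{(\ln\ln n)^4}\right),
\]
and for lazy weights it is of the order of the first summand alone.
\end{abstract}

\section{Introduction}
A network of $n$ agents seeks to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\Ex[F_i(x;\xi_i)],
\end{equation}
where only agent $i$ can sample gradients of $f_i$. Let $w_{ij}\ge0$ be the weight that agent $i$ gives to agent $j$. The adapt-then-combine gradient-tracking method (ATC-GT) \cite{xu} is
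\begin{subequations}\label{gt}
\begin{align}
x_i^{k+1}&=\textstyle\sum_j w_{ij}(x_j^k-\alpha g_j^k),\\
g_i^{k+1}&=\textstyle\sum_j w_{ij}\big(g_j^k+\nabla F_j(x_j^{k+1};\xi_j^{k+1})-\nabla F_j(x_j^k;\xi_j^k)\big),
\end{align}
\end{subequations}
started from a common point $x_i^0=x^0$ with $g_i^0=\nabla F_i(x^0;\xi_i^0)$.

For convex costs and spectral gap $p$, Alghunaim and Yuan \cite{ay} proved that $K$ iterations of \eqref{gt} give a time-averaged error of order
\begin{equation}\label{avg_rate}
\frac1{\sqrt{nK}}+\frac1{p^{1/3}K^{2/3}}+\frac1{pK}.
\end{equation}
Their error consists of the suboptimality of the network mean and the disagreement averaged over agents. No agent holds the network mean, however. Agent $i$ acts on $x_i^k$, and in an online application it does so at every iteration. Bound \eqref{avg_rate} allows the entire disagreement to sit at one agent, which would multiply that agent's error by $n$.

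This paper asks whether \eqref{avg_rate} holds for each agent separately. We find that the first two terms do, that the third does not, and we determine what replaces it.

\subsection{Related works}
GT was introduced in \cite{xu,next,diging}, and its stochastic version was analyzed in \cite{pu}. The dependence on the spectral gap was improved in \cite{kls} and then in \cite{ay}. More recently, Alghunaim, Cai and Sayed \cite{acs} obtained sharp spectral factors in the strongly convex noise term of a closely related recursion, and Tian, Chai and Xu \cite{tcx} studied exact worst-case linear rates. These analyses use the Euclidean norm of the stacked iterates, so they reach a single agent only by bounding a maximum by a sum.

Per-agent bounds with a logarithmic loss are classical for methods without bias correction when gradients are bounded \cite{daw}. There the disagreement does not feed back into its own forcing term, whereas in GT it does. The closest work on bias-corrected methods is by Colla and Hendrickx \cite{ch}. They note that the available worst-agent guarantee for EXTRA scales linearly in $n$. By numerical performance estimation, over a matrix class that allows negative weights, they observe sublinear growth and a benefit from decreasing the stepsize with $n$. We know of no earlier worst-agent rate for stochastic GT without a polynomial loss, and of no matching lower bound.

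We borrow several ideas from analysis. Symmetric Markov semigroups are $\ell_q$-contractive on a sector \cite{lp}, and this can be proved one edge at a time \cite{hkv}. Bounds of the form $\|(I-W)W^m\|_q\le C_q/m$ are also known \cite{blunck}. We need their joint dependence on $q$ and $m$, which we derive. Our lower bound rests on the non-real $\ell_q$ spectrum of trees \cite{fn} and on the use of approximate eigenvectors to certify transient growth \cite{te}. The effect resembles string instability in vehicle platoons \cite{sph}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.9}
\caption{Time-averaged error of ATC-GT on convex problems. Only the dependence on $n,p,K$ is shown. Here $\ell\asymp\ln n/\ln\ln n$. For lazy weights, the terms containing $\ell^2$ are absent.}\label{table}
\begin{tabular}{lll}\toprule
{\sc Reference}&{\sc Error of}&{\sc Rate}\\\midrule
\cite{ay}&network average&$\frac1{\sqrt{nK}}+\frac1{p^{1/3}K^{2/3}}+\frac1{pK}$\\
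Implied by \cite[Theorem 1]{ay}&worst agent&$n\big(\frac1{\sqrt{nK}}+\frac1{p^{1/3}K^{2/3}}+\frac1{pK}\big)$\\
Theorem \ref{thm_cvx}&worst agent&$\frac1{\sqrt{nK}}+\frac1{p^{1/3}K^{2/3}}+\big(\frac{(\ln n)^{3/2}}{p}+\ell^2\big)\frac1K$\\
Theorem \ref{thm_exact}&worst agent, exact gradients&$\big(\frac{\ell^{3/2}}p+\frac{\ell^2}{(\ln\ell)^2}\big)\frac1K$, with a sharp coefficient\\\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove convex and strongly convex rates that hold for every agent (Theorems \ref{thm_cvx} and \ref{thm_sc}). Their noise terms depend on $n$ and $p$ exactly as the network-average bounds do, under a variance assumption only.
\item We determine the coefficient of the noiseless worst-agent rate up to absolute constants, and we show that the stepsize of \cite{ay} can cost a power of $n$ (Theorem \ref{thm_exact}).
\item We show that positive semidefinite weights and lazy weights, which have the same guarantees on average, have different worst-agent rates. Table \ref{table} summarizes the bounds.
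\end{itemize}

\section{ATC-GT and Assumptions}
\subsection{Network notation}
Let $W=[w_{ij}]$, $B=I-W$ and $J=\frac1n\one\one^{\mathsf T}$. An $n\times n$ matrix $M$ acts on stacked vectors as $M\otimes I_d$. Set
\begin{gather*}
\x^k=\col\{x_i^k\},\quad \g^k=\col\{g_i^k\},\quad \bar x^k=\tfrac1n\textstyle\sum_i x_i^k,\quad\bar\x^k=\one\otimes\bar x^k,\\
\nabla\f(\x)=\col\{\nabla f_i(x_i)\},\quad\uu^k=\col\{\nabla F_i(x_i^k;\xi_i^k)\},\quad \vv^k=\uu^k-\nabla\f(\x^k).
\end{gather*}
Then \eqref{gt} reads
\begin{equation}\label{gt_net}
\x^{k+1}=W(\x^k-\alpha\g^k),\qquad \g^{k+1}=W(\g^k+\uu^{k+1}-\uu^k),\qquad\g^0=\uu^0.
\end{equation}
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. We assume $n\ge8$.

For $q\ge2$, let $\|M\|_q$ be the operator norm of $M$ on complex $\ell_q^n$. For a random stacked vector $\y$ define the norm
\[
\nq{\y}=\Big(\frac1n\sum_{i=1}^n\big(\Ex\|y_i\|^2\big)^{q/2}\Big)^{1/q}.
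\]
For every real deterministic matrix $M$, it satisfies
\begin{equation}\label{norms}
\frac1n\Ex\|\y\|^2\le\nq{\y}^2,\qquad\max_i\Ex\|y_i\|^2\le n^{2/q}\nq{\y}^2,\qquad\nq{M\y}\le\|M\|_q\nq{\y}.
\end{equation}
The last inequality is the Marcinkiewicz--Zygmund theorem \cite{mz}: an operator on $\ell_q$ extends to Hilbert-space-valued sequences with no increase in norm.

\subsection{Assumptions}
The following conditions are those of \cite{ay}.

\begin{assumption}[\sc Weights]\label{a_w}
$W$ is symmetric, doubly stochastic and positive semidefinite, and $\lambda=\|W-J\|_2\le1-p$ for some $p\in(0,1]$.
\end{assumption}
We call $W$ \emph{lazy} if in addition $w_{ii}\ge1/2$ for all $i$. Equivalently, $W=(I+\tilde W)/2$ with $\tilde W$ symmetric and doubly stochastic. This is how \cite{ay} proposes to enforce semidefiniteness.

\begin{assumption}[\sc Costs]\label{a_f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex with $0\le\mu\le L$, and $f$ attains its minimum $f^\star$ at some $x^\star$.
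\end{assumption}

\begin{assumption}[\sc Noise]\label{a_n}
Given all samples drawn before iteration $k$, the vectors $v_1^k,\dots,v_n^k$ are independent, have mean zero, and have second moments at most $\sigma^2$.
\end{assumption}

Let $R>0$ and $\varsigma$ satisfy $\|x^0-x^\star\|\le R$ and $\max_i\|\nabla f_i(x^\star)\|\le\varsigma$. Thus heterogeneity, like the error, is measured at the worst agent, while \cite{ay} uses its root mean square. The performance measure is
\[
E_k=\max_i\ \Ex\big[f(x_i^k)-f^\star\big].
\]

\section{Error Recursion}
An eigenvector basis of $W$ can be badly conditioned in $\ell_q$, so we work with polynomials in $W$ instead. The first lemma is the ATC counterpart of the representation in \cite[Lemma 3]{acs}.

\begin{lemma}[\sc Unrolled form]\label{lem_unroll}
The iterates \eqref{gt_net} satisfy $\bar\x^{k+1}=\bar\x^k-\alpha J\uu^k$ and
\begin{equation}\label{unroll}
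\x^k-\bar\x^k=-\alpha\sum_{t=0}^{k-1}H_{k,t}\uu^t,\qquad\sum_{t=0}^{k-1}H_{k,t}=k(W^k-J),
\end{equation}
where $H_{k,0}=W^k-J$ and $H_{k,k-m}=W^{m+1}-J-(m-1)BW^m$ for $1\le m<k$.
\end{lemma}
\begin{proof}
By induction, $\g^j=W^j\uu^0+\sum_{t=1}^jW^{j-t+1}(\uu^t-\uu^{t-1})$. Hence $J\g^j=J\uu^j$, which gives the first claim, and
\[
\x^k-\x^0=-\alpha\sum_{j<k}W^{k-j}\g^j=-\alpha kW^k\uu^0-\alpha\sum_{t=1}^{k-1}(k-t)W^{k-t+1}(\uu^t-\uu^{t-1}).
\]
Multiply by $I-J$ and collect the coefficient of each $\uu^t$. Setting all $\uu^t$ equal gives the sum of the coefficients.
\end{proof}

The term $(m-1)BW^m$ is due to tracking. Its Euclidean norm is at most one, but in $\ell_q$ it can be much larger.

\begin{lemma}[\sc Mixing in $\ell_q$]\label{lem_mix}
Under Assumption \ref{a_w}, for all $q\ge2$ and $m\ge1$,
\begin{equation}\label{mix}
\|W^m-J\|_q\le2e^{-2pm/q},\qquad\|BW^m\|_q\lesssim\frac{\sqrt q}{m}+q^{-m/(16q)}.
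\end{equation}
If $W$ is lazy, the last term can be omitted.
\end{lemma}
\begin{proof}See Appendix \ref{app_mix}.\end{proof}

Summing these bounds over $m$ gives the gain with which disagreement feeds back into itself. It is of order $\alpha L\Gamma_q$, where
\begin{equation}\label{Gamma}
\Gamma_q=\frac{q^{3/2}}p+\frac{q^2}{(\ln q)^2}\quad\text{in general},\qquad\Gamma_q=\frac{q^{3/2}}p\quad\text{for lazy }W.
\end{equation}
The upper bounds below hold with the first definition for every $W$, and also with the second if $W$ is lazy. Write
\[
X_k=\nq{\x^k-\bar\x^k},\quad\delta_k=\Ex f(\bar x^k)-f^\star,\quad V_k=\Ex\|\bar x^k-x^\star\|^2,\quad\tau=q/p,\quad G=LR+\varsigma.
\]

\begin{lemma}[\sc Coupled inequalities]\label{lem_coupled}
There are absolute constants $c_0\in(0,1/8]$ and $C$ with the following property. If Assumptions \ref{a_w}--\ref{a_n} hold, $2\le q\le n$ and $0<\alpha\le c_0/(L\Gamma_q)$, then
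\begin{align}
V_{k+1}&\le(1-\alpha\mu)V_k-\alpha\delta_k+\tfrac32\alpha LX_k^2+\frac{\alpha^2\sigma^2}n,\label{descent}\\
X_k^2&\le C\Big(\frac{G^2}{qL^2}e^{-2k/\tau}+\frac{\alpha^2\sigma^2}p\Big)+\sum_{t<k}\nu_{k-t}\Big(X_t^2+\frac{\delta_t}{qL}\Big),\label{disagree}
\end{align}
for some $\nu_m\ge0$ with $\sum_{m\ge1}\nu_me^{m/(4\tau)}\le1/4$.
\end{lemma}
\begin{proof}See Appendix \ref{app_coupled}.\end{proof}

\begin{remark}[\sc Role of $q$]\rm
The noise term in \eqref{disagree} does not depend on $q$, so it survives the choice $q=\ln n$ unchanged. The other two forcing terms carry a factor $1/q$. This lets us absorb a loss $n^{2/q}=q$ in \eqref{norms}, which is what makes the noiseless bound sharp.
\end{remark}

\section{Convergence Results}
\begin{theorem}[\sc Convex case]\label{thm_cvx}
Let Assumptions \ref{a_w}--\ref{a_n} hold, $2\le q\le n$ and $0<\alpha\le c_0/(L\Gamma_q)$. For all $K\ge1$,
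\begin{equation}\label{cvx_q}
\frac1K\sum_{k<K}E_k\lesssim\Big(1+\frac{n^{2/q}}q\Big)\Big(\frac{R^2}{\alpha K}+\frac{\alpha\sigma^2}n\Big)+n^{2/q}\Big(\frac{L\alpha^2\sigma^2}p+\frac{G^2}{LpK}\Big).
\end{equation}
In particular, a suitable constant stepsize gives
\begin{equation}\label{cvx_rate}
\frac1K\sum_{k<K}E_k\lesssim\frac{\sigma R}{\sqrt{nK}}+\Big(\frac{L\sigma^2R^4}{pK^2}\Big)^{1/3}+\Big(\Gamma_{\ln n}LR^2+\frac{\varsigma^2}{Lp}\Big)\frac1K.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app_upper}.\end{proof}

\begin{theorem}[\sc Strongly convex case]\label{thm_sc}
Let Assumptions \ref{a_w}--\ref{a_n} hold with $\mu>0$, and let $0<\alpha\le c_0/(L\Gamma_{\ln n})$. For all $K\ge0$,
\begin{equation}\label{sc_rate}
\max_i\Ex\|x_i^K-x^\star\|^2\lesssim(1-\alpha\mu)^K\Big(R^2+\frac{\varsigma^2}{L^2}\Big)+\frac{\alpha\sigma^2}{\mu n}+\frac{L\alpha^2\sigma^2}{\mu p}.
\end{equation}
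\end{theorem}
\begin{proof}See Appendix \ref{app_upper}.\end{proof}

\begin{remark}[\sc Linear speedup at every agent]\rm
Regard $L,\mu,R,\varsigma,\sigma$ as fixed. The first term of \eqref{cvx_rate} dominates after order $n^3/p^2$ iterations. In \eqref{sc_rate}, the choice $\alpha=2\ln K/(\mu K)$ gives the rate $1/(nK)$ after order $n/p$ iterations, both up to logarithms. These are the transient times that \cite{ay} yields for the network average. Paying the factor $n$ on the disagreement noise term alone would already give $n^5/p^2$ and $n^2/p$.
\end{remark}

We now show that the growth of the $1/K$ term is real. Define
\[
\cC(W,\alpha)=\sup\ \frac1{LR^2}\sum_{k\ge0}E_k,
\]
where the supremum is over convex $L$-smooth problems with $\sigma=0$, $\|x^0-x^\star\|\le R$ and $\max_i\|\nabla f_i(x^\star)\|\le LR$. This is the smallest constant for which $\frac1K\sum_{k<K}E_k\le\cC LR^2/K$ holds for all such problems and all $K$. Its network-average analogue is $O(1/p)$ at the stepsize of \cite{ay}. Let $\ell\in[2,n]$ be the solution of
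\begin{equation}\label{ell}
n^{2/\ell}=\ell,\qquad\text{so that}\qquad\ell\asymp\frac{\ln n}{\ln\ln n}.
\end{equation}

\begin{theorem}[\sc Sharp worst-agent coefficient]\label{thm_exact}
There are absolute constants $n_0$ and $c_1>0$ such that the following holds for $n\ge n_0$ and $0<p\le1/36$.
\begin{enumerate}
\item[(a)] With suprema over the matrices that satisfy Assumption \ref{a_w},
\[
\sup_W\inf_{\alpha>0}\cC(W,\alpha)\asymp\frac{\ell^{3/2}}p+\frac{\ell^2}{(\ln\ell)^2},\qquad\sup_{W\ \mathrm{lazy}}\ \inf_{\alpha>0}\cC(W,\alpha)\asymp\frac{\ell^{3/2}}p.
\]
The stepsize $\alpha=c_0/(L\Gamma_\ell)$ attains the upper bound in each case.
\item[(b)] There is a lazy $W$ satisfying Assumption \ref{a_w} such that, for all $\beta\in(0,1]$ and $\alpha\ge\beta p/L$,
\[
\cC(W,\alpha)\gtrsim\frac{\beta^{8/3}}p\,n^{c_1\beta^{2/3}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app_exact}.\end{proof}

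\begin{remark}[\sc The usual stepsize]\rm
For $\sigma=0$, the stepsize chosen in \cite[Theorem 1]{ay} is at least a constant times $p/L$. By (b), the worst agent then loses a fixed power of $n$. The order $\beta^{2/3}$ of the exponent is correct. Indeed, if $W$ is lazy, $\alpha=\beta p/L$ and $(\ln n)^{-3/2}\le\beta\le c_0/3$, then \eqref{cvx_q} with $q=(c_0/\beta)^{2/3}$ gives $\cC\lesssim n^{O(\beta^{2/3})}/(\beta p)$.
\end{remark}

\begin{remark}[\sc Slower mixing can help]\rm
The proof of (a) constructs positive semidefinite matrices with $\lambda\to0$ and $\inf_\alpha\cC\gtrsim\ell^2/(\ln\ell)^2$. Replacing such a $W$ by $(I+W)/2$ halves its spectral gap. Yet by \eqref{cvx_q} with $q=\ell$, it lowers $\inf_\alpha\cC$ to $O(\ell^{3/2})$, a gain that is unbounded in $n$.
\end{remark}

\begin{remark}[\sc Scope]\rm
The lower bounds concern constant stepsizes and the time-averaged error, which includes the transient. With noise, the maximum over agents is taken outside the expectation. The coefficient $\Gamma_{\ln n}$ in \eqref{cvx_rate} exceeds the sharp noiseless value $\Gamma_\ell$ by a factor $O((\ln\ln n)^2)$. Taking $q=\ell$ removes this factor but multiplies the middle term by $\ell^{1/3}$. We do not know whether both losses can be avoided at once. Unlike \cite{ay}, we do not track gains from small $\lambda$.
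\end{remark}

\section{Worst-Case Networks}
One family of networks gives all our lower bounds. Fix an integer $D\ge2$ with $N=\lfloor\log_D(n/2)\rfloor\ge2$. Place agents on a complete rooted $D$-ary tree of depth $N$, which has at most $2D^N\le n$ vertices. Let $\cS$ consist of the leaves and all unused agents, and connect $\cS$ by a complete graph. The weights are
\begin{equation}\label{tree}
W=I-\gamma\cL,\qquad\cL=\cL_{\rm tree}+D(I_\cS-J_\cS).
\end{equation}
Here $\cL_{\rm tree}$ is the unweighted Laplacian of the tree, and $I_\cS$, $J_\cS$ are the identity and averaging matrices on $\cS$. All three are padded with zeros.

\begin{lemma}[\sc Admissibility]\label{lem_tree}
If $0<\gamma\le(\sqrt D+1)^{-2}$, then \eqref{tree} satisfies Assumption \ref{a_w} with spectral gap at least $\gamma(\sqrt D-1)^2$. It is lazy if also $\gamma(D+1)\le1/2$.
\end{lemma}
\begin{proof}
The diagonal entries of $\cL$ are at most $D+1$. This gives nonnegativity of $W$ and the claim on laziness. For a parent $i$ and its child $j$, use $2|x_ix_j|\le x_i^2/\sqrt D+\sqrt D\,x_j^2$. Summing over the tree edges gives $x^{\mathsf T}\cL x\le(\sqrt D+1)^2\|x\|^2$ for all $x$, and $x^{\mathsf T}\cL x\ge(\sqrt D-1)^2\|x\|^2$ when $J_\cS x=0$. The first bound shows $W\succeq0$. The second holds on a subspace of codimension one, so it bounds the second eigenvalue of $\cL$ by the Courant--Fischer theorem.
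\end{proof}

Each inner agent has more children than parents, so signals that are constant on levels drift toward the root. The next lemma shows that GT can magnify such a signal by a factor $1/|r|$ per level. The network average does not detect this, because the levels shrink faster than the signal grows.

\begin{lemma}[\sc Amplification]\label{lem_amp}
Let $W$ be as in Lemma \ref{lem_tree}, let $\eta\in(0,1]$ and $z,r\in\mathbb C$, and put
\begin{equation}\label{w_r}
w=1-\gamma(D+1)+\gamma(Dr+1/r).
\end{equation}
Suppose that $|z|>1$, $|z-1|\le4\gamma D$, $0.9\le|r|\le1$, $|w|\ge1/2$ and
\begin{equation}\label{char}
(z-w)^2=\eta(1-z)w^2.
\end{equation}
Then for every $\alpha\ge\eta/L$,
\[
\cC(W,\alpha)\gtrsim\frac{\eta^2(|z|-1)}{(\gamma D)^4}\,|r|^{-2N}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app_amp}.\end{proof}

\appendices
\section{Mixing in $\ell_q$: Proof of Lemma \ref{lem_mix}}\label{app_mix}
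Since $W$ is doubly stochastic, $\|W\|_q\le1$ and $\|B\|_q\le2$, also for $q=\infty$. The first bound in \eqref{mix} follows by Riesz--Thorin interpolation between $\|W^m-J\|_2\le e^{-pm}$ and $\|W^m-J\|_\infty\le2$. We prove the second in three steps.

\subsection*{Step 1: the exponential of $W$}
Let $\theta=2/q$. For $\psi\in[-\pi,\pi]$ put
\[
S=\sin^2\big(\min\{|\psi|,\pi/2\}\big),\qquad M(\psi)=\Big(\max_{0\le v\le1}(v^\theta-Sv)\Big)^{1/2}.
\]
We claim that
\begin{equation}\label{expo}
\|e^{tW}\|_q\le e^{|t|M(\psi)}\qquad\text{for }t=|t|e^{\ii\psi}.
\end{equation}
Along the flow $\dot x=e^{\ii\psi}Wx$, the derivative of $\sum_i|x_i|^q$ is $q\re(e^{\ii\psi}\omega)$, where $\omega=\sum_{i,j}w_{ij}x_jx_i^*|x_i|^{q-2}$. By Gronwall's inequality, homogeneity and continuity, it suffices to prove $\re(e^{\ii\psi}\omega)\le M(\psi)$ when $\sum_i|x_i|^q=1$ and no $x_i$ vanishes.

Write $x_i=y_i^\theta e^{\ii\phi_i}$ with $y_i>0$, so that $\sum_iy_i^2=1$. For a pair $(i,j)$ define, suppressing the indices,
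\[
s=\ln\frac{y_i}{y_j},\quad\phi=\phi_j-\phi_i,\quad a=\frac{\cosh((1-\theta)s)}{\cosh s},\quad b=\frac{\sinh((1-\theta)s)}{\cosh s},\quad u=\frac1{\cosh s}.
\]
Then $a^2-b^2=u^2$, and $u\le a\le u^\theta$ by convexity of $\ln\cosh$. The numbers $\pi_{ij}=w_{ij}y_iy_j\cosh s=w_{ij}(y_i^2+y_j^2)/2$ are nonnegative and sum to one. The $(i,j)$ term of $\omega$ is $w_{ij}y_iy_je^{(1-\theta)s+\ii\phi}$. Averaging it with the $(j,i)$ term gives
\begin{equation}\label{range}
\re(e^{\ii\psi}\omega)=\sum_{i,j}\pi_{ij}\big(a\cos\psi\cos\phi-b\sin\psi\sin\phi\big).
\end{equation}
If $\cos\psi\ge0$, each bracket is at most $(a^2\cos^2\psi+b^2\sin^2\psi)^{1/2}=(a^2-Su^2)^{1/2}$.

If $\cos\psi<0$, then $S=1$. Testing $W\succeq0$ on the vector $(y_ie^{\ii\phi_i})_i$ gives $\sum\pi_{ij}u\cos\phi\ge0$. Hence replacing $a$ by $a-u$ does not decrease \eqref{range}. Since $(a-u)^2\le a^2-u^2=b^2$, each new bracket is at most $|b|=(a^2-Su^2)^{1/2}$. In both cases $a^2-Su^2\le(u^2)^\theta-Su^2\le M(\psi)^2$, which proves \eqref{expo}.

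We now evaluate $M$. If $S\le\theta$, the maximum is at $v=1$, and $M^2=1-S\le e^{-S}$. If $S>\theta$, it is at $v=(\theta/S)^{1/(1-\theta)}$, and $M^2=(1-\theta)v^\theta\le(eS/\theta)^{-\theta}$. Either way,
\begin{equation}\label{Mbound}
M(\psi)\le(1+qS/2)^{-1/q}.
\end{equation}
For $|\psi|\le q^{-1/2}$ the first case applies and $M(\psi)=\cos\psi$. Therefore
\begin{equation}\label{sector}
\|e^{-tB}\|_q\le1\qquad\text{if }|\arg t|\le q^{-1/2}.
\end{equation}

\subsection*{Step 2: the case $m\ge4q$}
Let $t=me^{\ii\psi}$. We use \eqref{expo} and \eqref{Mbound}, the inequality $1-e^{-v}\ge3v/4$ on $[0,1/2]$, Bernoulli's inequality with exponent $m/(4q)\ge1$, and $S\ge\psi^2/10$. These give
\begin{equation}\label{weight}
e^{-m}\|e^{tW}\|_q\le(1+qS/2)^{-3m/(4q)}\le(1+m\psi^2/80)^{-3}.
\end{equation}
Cauchy's formula for the Taylor coefficients of $t\mapsto e^{tW}$ yields
\begin{equation}\label{cauchy}
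W^m=\frac{m!}{2\pi}\int_{-\pi}^\pi e^{tW}t^{-m}\,d\psi,\qquad BW^{m-1}=\frac{m!}{2\pi}\int_{-\pi}^\pi(e^{\ii\psi}-1)e^{tW}t^{-m}\,d\psi.
\end{equation}
Since $m!\,m^{-m}\lesssim\sqrt m\,e^{-m}$, the second identity and \eqref{weight} imply
\begin{equation}\label{half}
\|BW^m\|_q\le\|BW^{m-1}\|_q\lesssim\sqrt m\int_{\mathbb R}\frac{|\psi|\,d\psi}{(1+m\psi^2/80)^3}\lesssim m^{-1/2}\qquad(m\ge4q).
\end{equation}
Next split the first integral as $W^m=P_1+P_2$, where $P_1$ is the part with $|\psi|\le\psi_0=1/(2\sqrt q)$. By \eqref{weight},
\[
\|P_2\|_q\lesssim\sqrt m\int_{\psi_0}^\infty\frac{d\psi}{m\psi^2}\lesssim\sqrt{q/m}.
\]
For $|\psi|\le\psi_0$, the disc of radius $m\sin\psi_0$ around $t$ lies in the sector \eqref{sector}. Cauchy's estimate for the derivative gives $\|Be^{-tB}\|_q\lesssim\sqrt q/m$. Since $e^{tW}=e^te^{-tB}$,
\[
\|BP_1\|_q\lesssim\frac{\sqrt q}m\,\sqrt m\int_{-\pi}^{\pi}e^{-m(1-\cos\psi)}d\psi\lesssim\frac{\sqrt q}m.
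\]
Together with \eqref{half}, this gives $\|BW^{2m}\|_q\le\|BP_1\|_q+\|BW^m\|_q\|P_2\|_q\lesssim\sqrt q/m$. As $\|BW^m\|_q$ is nonincreasing in $m$, we obtain $\|BW^m\|_q\lesssim\sqrt q/m$ for $m\ge10q$. For $4q\le m<10q$ this bound follows from \eqref{half}.

\subsection*{Step 3: the case $m<4q$}
If $m\le\max\{8,\sqrt q\}$, then $\|BW^m\|_q\le2\lesssim\sqrt q/m$. Otherwise apply \eqref{half} with the exponent $m/4\in[2,q)$ in place of $q$, and interpolate with $\|BW^m\|_\infty\le2$:
\[
\|BW^m\|_q\lesssim(m^{-1/2})^{m/(4q)}\le q^{-m/(16q)}.
\]
If $W=(I+\tilde W)/2$ is lazy, then $BW^m=2^{-m-1}\sum_j\big[\binom mj-\binom m{j-1}\big]\tilde W^j$. Unimodality of the binomial coefficients gives $\|BW^m\|_q\le2^{-m}\max_j\binom mj\le m^{-1/2}\le2\sqrt q/m$. \hfill$\blacksquare$

\section{Coupled Inequalities: Proof of Lemma \ref{lem_coupled}}\label{app_coupled}
For $\alpha\le1/(4L)$, inequality \eqref{descent} with $\frac1n\Ex\|\x^k-\bar\x^k\|^2$ in place of $X_k^2$ is proved in \cite[Appendix B]{ay}, following \cite[Lemma 8]{unified}. That proof uses only Assumptions \ref{a_f}--\ref{a_n} and the recursion for the mean in Lemma \ref{lem_unroll}. Hence \eqref{descent} follows from \eqref{norms}.

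We turn to \eqref{disagree}. Put $\epsilon=\alpha L\Gamma_q\le c_0$. Since $\Gamma_q\ge\sqrt q\,\tau$,
\begin{equation}\label{small}
\alpha L\tau\le\epsilon/\sqrt q.
\end{equation}

\emph{The kernel.} For $m\ge2$, write $BW^m=(W^{\lceil m/2\rceil}-J)BW^{\lfloor m/2\rfloor}$ and note that $\lfloor m/2\rfloor\ge m/3$. Lemma \ref{lem_mix} then gives $\|H_{k,t}\|_q\lesssim h_{k-t}$, where
\[
h_m=e^{-m/\tau}\big(\sqrt q+m\,q^{-m/(48q)}\big).
\]
The second summand is omitted in the lazy case. Summing the geometric series, we get
\begin{equation}\label{gain}
\sum_{m\ge1}h_me^{m/(2\tau)}\lesssim\Gamma_q,\quad\text{and so}\quad\sum_{m\ge j}h_m\lesssim\Gamma_qe^{-j/(2\tau)},\quad\sum_{m\ge1}h_m\sqrt m\lesssim\Gamma_q\sqrt\tau.
\end{equation}
By \eqref{unroll},
\begin{equation}\label{split}
\x^k-\bar\x^k=-\alpha k(W^k-J)\nabla\f(\bar\x^k)-\alpha\sum_{t<k}H_{k,t}\big(\nabla\f(\x^t)-\nabla\f(\bar\x^k)\big)-\alpha\sum_{t<k}H_{k,t}\vv^t.
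\end{equation}

\emph{The noise.} The vectors $v_j^t$ are pairwise orthogonal in mean square. Hence block $i$ of $\sum_tH_{k,t}\vv^t$ has second moment at most $\sigma^2[\sum_tH_{k,t}^2]_{ii}$. The symmetric matrix $\sum_tH_{k,t}^2$ vanishes on $\one$. On an eigenvector of $W$ with eigenvalue $w\in[0,1-p]$, its eigenvalue is at most
\[
1+\sum_{m\ge1}w^{2m+2}+(1-w)^2\sum_{m\ge1}(m-1)^2w^{2m}\le\frac2{1-w}\le\frac2p.
\]
Thus the last term of \eqref{split} has norm $\nq{\cdot}$ at most $\alpha\sigma\sqrt{2/p}$.

\emph{Motion of the mean.} Let $\Delta_{t,k}=(\Ex\|\bar x^k-\bar x^t\|^2)^{1/2}$. By smoothness, the root mean square of $\frac1n\sum_i\nabla f_i(x_i^j)$ is at most $Y_j=LX_j+\sqrt{2L\delta_j}$. Using orthogonality of the noise again,
\begin{equation}\label{motion}
\Delta_{t,k}\le\alpha\sum_{j=t}^{k-1}Y_j+\alpha\sigma\sqrt{(k-t)/n}.
\end{equation}

\emph{Combining the bounds.} Since $\|\nabla f_i(x^0)\|\le G$, relations \eqref{norms}, \eqref{mix} and \eqref{split} give
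\[
X_k\lesssim\alpha ke^{-2k/\tau}(G+L\Delta_{0,k})+\alpha L\sum_{t<k}h_{k-t}(X_t+\Delta_{t,k})+\frac{\alpha\sigma}{\sqrt p}.
\]
Insert \eqref{motion} and exchange the sums. Using \eqref{gain}, $ke^{-2k/\tau}\le\tau e^{-k/\tau}$ and $\tau\le\Gamma_q$, we obtain
\[
X_k\lesssim\alpha\tau Ge^{-k/\tau}+\alpha\sigma\Big(\frac1{\sqrt p}+\epsilon\sqrt{\frac\tau n}\Big)+\sum_{t<k}\Big(\alpha Lh_{k-t}X_t+\epsilon\alpha e^{-(k-t)/(2\tau)}Y_t\Big).
\]
Here $\tau/n\le1/p$ because $q\le n$. By \eqref{small}, $\alpha\tau G\le G/(L\sqrt q)$ and $\alpha\tau Y_t\le X_t+\sqrt{2\delta_t/(qL)}$. With $\kappa_m=\alpha Lh_m+(\epsilon/\tau)e^{-m/(2\tau)}$, it follows that
\[
X_k\lesssim\frac{Ge^{-k/\tau}}{L\sqrt q}+\frac{\alpha\sigma}{\sqrt p}+\sum_{t<k}\kappa_{k-t}\Big(X_t+\sqrt{\frac{\delta_t}{qL}}\Big),\qquad\sum_{m\ge1}\kappa_me^{m/(4\tau)}\lesssim\epsilon.
\]
Squaring and applying the Cauchy--Schwarz inequality gives \eqref{disagree} with $\nu_m$ an absolute multiple of $\epsilon\kappa_m$. Then $\sum_m\nu_me^{m/(4\tau)}=O(c_0^2)$, which is at most $1/4$ for small $c_0$. \hfill$\blacksquare$

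\section{Proofs of Theorems \ref{thm_cvx} and \ref{thm_sc}}\label{app_upper}
Let $\rho=1-\alpha\mu$. By \eqref{small}, $\alpha\mu\le1/(8\tau)$. Hence $\rho^{-1}\le e^{1/(4\tau)}$ and $\sum_m\nu_m\rho^{-m}\le1/4$. Define
\[
\Sigma_X=\sum_{k<K}\rho^{K-1-k}LX_k^2,\quad\Sigma_\delta=\sum_{k<K}\rho^{K-1-k}\delta_k,\quad\Sigma_1=\sum_{k<K}\rho^k,\quad T=\frac{\rho^KG^2}{Lp}+\Sigma_1\frac{L\alpha^2\sigma^2}p.
\]
Multiply \eqref{disagree} by $L\rho^{K-1-k}$ and sum over $k$. Since $\sum_k\rho^{-k}e^{-2k/\tau}\lesssim\tau=q/p$, we get $\Sigma_X\le O(T)+\frac14(\Sigma_X+\Sigma_\delta/q)$. That is,
\begin{equation}\label{SX}
\Sigma_X\le O(T)+\frac{\Sigma_\delta}{3q}.
\end{equation}
Unrolling \eqref{descent} gives $V_K/\alpha+\Sigma_\delta\le\rho^KR^2/\alpha+\frac32\Sigma_X+\Sigma_1\alpha\sigma^2/n$. Substituting \eqref{SX} and absorbing the multiple of $\Sigma_\delta$,
\begin{equation}\label{Sd}
\frac{V_K}\alpha+\Sigma_\delta\lesssim\frac{\rho^KR^2}\alpha+\Sigma_1\frac{\alpha\sigma^2}n+T.
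\end{equation}

\subsection*{Convex case}
We may take $\mu=0$, so that $\rho=1$ and $\Sigma_1=K$. Smoothness, Young's inequality and $\|\nabla f\|^2\le2L(f-f^\star)$ give
\[
f(x_i^k)-f^\star\le2\big(f(\bar x^k)-f^\star\big)+L\|x_i^k-\bar x^k\|^2.
\]
By \eqref{norms}, $\sum_{k<K}E_k\le2\Sigma_\delta+n^{2/q}\Sigma_X$. Now \eqref{SX} and \eqref{Sd} prove \eqref{cvx_q}. For \eqref{cvx_rate}, take $q=\ln n$, so that $n^{2/q}=e^2$, and
\[
\alpha=\min\Big\{\frac{c_0}{L\Gamma_{\ln n}},\ \Big(\frac{nR^2}{\sigma^2K}\Big)^{1/2},\ \Big(\frac{pR^2}{L\sigma^2K}\Big)^{1/3}\Big\}.
\]
Bound $1/\alpha$ by the sum of the three reciprocals, and bound $\alpha$ in the two noise terms by the second and third entries, respectively.

\subsection*{Strongly convex case}
Take $q=\ln n$ and let $\Psi_K$ be the right side of \eqref{sc_rate}. Since $\Sigma_1\le1/(\alpha\mu)$ and $\alpha L\le p$, inequality \eqref{Sd} gives $V_K\lesssim\Psi_K$ for every $K$. Moreover, $\delta_t\le LV_t/2$, $e^{-2k/\tau}\le\rho^k$, and $\Psi_t\le\rho^{t-k}\Psi_k$ for $t\le k$. Therefore \eqref{disagree} implies
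\[
X_k^2\le C'\Psi_k+\sum_{t<k}\nu_{k-t}X_t^2
\]
with an absolute constant $C'$. Induction on $k$ gives $X_k^2\le2C'\Psi_k$. Finally, $\Ex\|x_i^K-x^\star\|^2\le2V_K+2e^2X_K^2$ by \eqref{norms}. \hfill$\blacksquare$

\section{Amplification: Proof of Lemma \ref{lem_amp}}\label{app_amp}
\emph{An approximate eigenvector.} Put $r'=1/(Dr)$ and $\varphi(j)=r^j-(r')^j$. Then $|r'|\le5/9$, so $|\varphi(1)|\ge1/3$ and $|\varphi(j)|\le2|r|^j$. Both $r$ and $r'$ give the same value in \eqref{w_r}. Hence $\varphi(0)=0$ and
\[
\gamma\varphi(j-1)+(1-\gamma(D+1))\varphi(j)+\gamma D\varphi(j+1)=w\varphi(j).
\]
Choose two children $o,o'$ of the root. Define $v\in\mathbb C^n$ to be $\varphi(j)$ at depth $j$ in the subtree of $o$, to be $-\varphi(j)$ at depth $j$ in the subtree of $o'$, and to be zero elsewhere. Then $Jv=0$ and $J_\cS v=0$. It follows that $(W-wI)v$ vanishes except at the leaves of the two subtrees, where it equals $\mp\gamma D\varphi(N+1)$. Thus
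\begin{equation}\label{approx}
\|(W-wI)v\|_\infty\le2\gamma D|r|^N,\qquad|(Wv)_o|=|w\varphi(1)|\ge1/6.
\end{equation}
Let $Q=(zI-W)^2+\eta(z-1)W^2$. By \eqref{char},
\[
Q=\big[W+(w-2z)I+\eta(z-1)(W+wI)\big](W-wI).
\]
Each of $\|B\|_\infty$, $|w-1|$ and $|z-1|$ is at most $4\gamma D\le4$. So the bracket has $\ell_\infty$ operator norm $O(\gamma D)$. Therefore $\|Qv\|_\infty\le\varepsilon$, where $\varepsilon$ is an absolute multiple of $(\gamma D)^2|r|^N$.

\emph{The hard problems.} Let $b=Qv/\varepsilon$, so that $\|b\|_\infty\le1$ and $Jb=0$. Let $\tilde b$ be the real or the imaginary part of $b$, and consider the scalar costs
\[
f_i(x)=\frac\eta{2\alpha}x^2-LR\,\tilde b_ix,\qquad x^0=x^\star=0.
\]
Both problems are admissible in the definition of $\cC$, because $\eta/\alpha\le L$. For both, $f(x)-f^\star=\eta x^2/(2\alpha)$. Eliminating $\g^k$ from \eqref{gt_net} shows that their iterates are the real and imaginary parts of $\alpha LR\,y^k$, where
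\begin{equation}\label{yrec}
y^0=0,\qquad y^1=Wb,\qquad y^{k+1}=2Wy^k-W^2y^{k-1}-\eta W^2(y^k-y^{k-1}).
\end{equation}
Adding the errors of agent $o$ in the two problems gives
\begin{equation}\label{energy}
\sum_{k\ge1}|y_o^k|^2\le\frac{4\,\cC(W,\alpha)}{\eta\alpha L}\le\frac{4\,\cC(W,\alpha)}{\eta^2}.
\end{equation}

\emph{The generating function.} For an eigenvalue $s\in[0,1]$ of $W$, the characteristic polynomial of \eqref{yrec} is $\zeta\mapsto(\zeta-s)^2+\eta s^2(\zeta-1)$. It is real and monic, is nonnegative at $\pm1$, and has constant term in $[0,1]$. Its roots therefore lie in the closed unit disc. Since $|z|>1$, the matrix $Q$ is invertible and $Z=\sum_{k\ge1}z^{-k}y^k$ converges. Multiplying \eqref{yrec} by $z^{1-k}$ and summing gives $QZ=zWb$, so $Z=zWv/\varepsilon$. By \eqref{approx} and the Cauchy--Schwarz inequality,
\[
\frac1{36\varepsilon^2}\le|Z_o|^2\le\frac1{|z|^2-1}\sum_{k\ge1}|y_o^k|^2.
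\]
Combining this with \eqref{energy} proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm_exact}}\label{app_exact}
\subsection*{Part (b)}
Take $D=2$ and $\gamma=6p\le1/6$. Since $(\sqrt2+1)^2<6$ and $(\sqrt2-1)^2>1/6$, Lemma \ref{lem_tree} shows that $W$ is lazy with gap at least $p$. Let $\beta'=\beta/6$ and $\eta=\beta'\gamma=\beta p$. For a small absolute constant $c>0$, put
\[
t=c\,(\beta')^{1/3},\quad\xi=\sqrt{\beta't}=\sqrt c\,(\beta')^{2/3},\quad s=t^2+\ii t,\quad\zeta=\sqrt{-\beta's},\quad z=1+\gamma s,\quad w=\frac z{1+\gamma\zeta},
\]
with the principal square root. Then $z-w=\gamma\zeta w$ and $(\gamma\zeta)^2=\eta(1-z)$, so \eqref{char} holds. Also $|z|-1\ge\gamma t^2$ and $|z-1|\le2\gamma$.

We have $t\le c$, $\xi\le\sqrt c$, $t^2=c^{3/2}\xi$ and $\zeta=\xi(e^{-\ii\pi/4}+O(t))$. Therefore $\chi=(1-w)/\gamma=(\zeta-s)/(1+\gamma\zeta)$ satisfies, uniformly in $\beta$ and $\gamma$,
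\[
\re\chi=\xi/\sqrt2+O(\sqrt c\,\xi),\qquad|\chi|^2=O(\sqrt c\,\xi).
\]
With $r=e^{-\omega}$, equation \eqref{w_r} becomes $\chi=3-2e^{-\omega}-e^\omega$. The right side vanishes at $\omega=0$ and has derivative one there. By the inverse function theorem, there is a solution $\omega=\chi+O(|\chi|^2)$. For $c$ small enough, we get $0.9\le|r|\le e^{-\xi/2}$ and $|w|\ge1/2$. Lemma \ref{lem_amp} now gives, for every $\alpha\ge\beta p/L$,
\[
\cC(W,\alpha)\gtrsim\frac{(\beta\gamma)^2\,\gamma t^2}{\gamma^4}\,e^{\xi N}\gtrsim\frac{\beta^{8/3}}p\,e^{\xi N}.
\]
Since $N\gtrsim\ln n$, this proves (b).

\subsection*{Part (a): upper bounds}
Apply \eqref{cvx_q} with $q=\ell$, $\sigma=0$, $G=2LR$ and $\alpha=c_0/(L\Gamma_\ell)$. By \eqref{ell}, $\cC\lesssim\Gamma_\ell+\ell/p\lesssim\Gamma_\ell$.

\subsection*{Part (a): lower bounds}
Small stepsizes are slow on every network. If all $f_i(x)=Lx^2/2$ and $x^0=R$, then \eqref{gt} is gradient descent. Hence
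\begin{equation}\label{slow}
\cC(W,\alpha)\ge\frac12\sum_{k\ge0}(1-\alpha L)^{2k}\ge\frac1{4\alpha L}\qquad(\alpha L\le1).
\end{equation}

\emph{The term $\ell^{3/2}/p$.} Use the lazy matrix of part (b). Put $A=\max\{1,12/c_1\}$ and $\beta=(A/\ell)^{3/2}$, which is at most one for $n\ge n_0$. If $\alpha L<\beta p$, then \eqref{slow} gives $\cC\gtrsim\ell^{3/2}/p$. If $\alpha L\ge\beta p$, then (b) and \eqref{ell} give
\[
\cC\gtrsim\ell^{-4}\ell^{c_1A/2}/p\ge\ell^2/p.
\]
This completes the lazy case.

\emph{The term $\ell^2/(\ln\ell)^2$.} Take $D=\lceil\ell^4\rceil$ and $\gamma=(\sqrt D+1)^{-2}$. By Lemma \ref{lem_tree}, the spectral gap tends to one, so it exceeds $p$ for $n\ge n_0$. Since $\ln n=\frac12\ell\ln\ell$, we also have $N\ge\ell/9$ for $n\ge n_0$. Put
\[
a=\frac{63\ln\ell}\ell,\qquad\eta=a^2,\qquad z=-1-\frac a2,\qquad w=\frac z{1+a\sqrt{1-z}}.
\]
Then \eqref{char} holds, $a\to0$, and $w=-1+(\sqrt2-\frac12)a+O(a^2)$. For real $r\in[-1,-0.9]$, the right side of \eqref{w_r} equals $r+O(D^{-1/2})=r+o(a)$. By the intermediate value theorem, \eqref{w_r} has a solution $r\in[-1+a/2,\,-1+2a]$ for $n\ge n_0$. As $\gamma D\to1$, the remaining conditions of Lemma \ref{lem_amp} hold as well. If $\alpha L\ge a^2$, that lemma gives
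\[
\cC\gtrsim a^5e^{aN}\ge\ell^{-5}\ell^7=\ell^2.
\]
If $\alpha L<a^2$, then \eqref{slow} gives $\cC\gtrsim\ell^2/(\ln\ell)^2$.

Both networks satisfy Assumption \ref{a_w}, and neither depends on $\alpha$. The larger of the two lower bounds is at least half their sum, which proves (a). \hfill$\blacksquare$

\end{document}
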